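# How Close Can Counterfactual Explanations Get to Natural Adversarial Examples? Sharp Limits for Latent-Space Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-based counterfactual explanations (C-CHVAE) and natural adversarial examples (NAE) solve the same optimization problem. Pawelczyk et al. showed that, with an $L$-Lipschitz generator and search radius $r$, their outputs are at most $2Lr$ apart. We determine how far this bound can be improved in high latent dimension $k$, even if both methods are redesigned and may query labels, scores and gradients. The best possible guarantee in $\ell_p$ is $(c_p+o(1))Lr$ for an explicit constant $c_p$, with $c_1=3/2$, $c_2=\sqrt2$ and $c_\infty=2$. Plain random sampling attains it. Any two methods that make $q$ queries fail to beat it on a ReLU network of size $O(q^2k^5)$, although most random guesses are nearly optimal counterfactuals for that network. If the methods may share or exchange $b$ bits, the optimal Euclidean distance is $(\sqrt2\cdot2^{-b/k}+o(1))Lr$. On networks of size $s$ this law holds until $b$ approaches $\log_2 s$, where the optimal distance drops to zero.

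## 1 Introduction

A counterfactual explanation tells a rejected applicant which small change would reverse a model's decision [1]. An adversarial attack looks for the same kind of change. To keep their outputs realistic, the explanation method C-CHVAE [2] and the attack NAE [3] both search at random in the latent space of a generative model.

Pawelczyk, Agarwal, Joshi, Upadhyay and Lakkaraju [4] proved that these two methods have the same objective when they share a generative model and no feature is protected. If the generator is $L$-Lipschitz and the searches stop at radii $r_{\rm C}$ and $r_{\rm NAE}$, their Lemma 2 gives

$$\|\mathbf x_{\rm C}-\mathbf x_{\rm NAE}\|_p\le L\,(r_{\rm C}+r_{\rm NAE}).\tag{1}$$

They named better bounds, and bounds for other methods, as directions for future work.

Inequality (1) follows from the triangle inequality and would also hold for perturbations in opposite directions. Since the two methods solve one problem, one might expect a more careful search to bring their outputs much closer. The question also matters for explanations alone, because the two searches could be two runs of one explainer for one applicant.

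**Present Work.** We find the best bound of the form (1) that any pair of query-based methods can satisfy. Let both radii be $r$ and let the latent dimension $k$ grow.

1. The bound $2Lr$ can be improved to $c_pLr$ and no further (Proposition 1 and Theorem 1). In the Euclidean case, no pair of methods can guarantee perturbations that are better aligned than orthogonal vectors. This holds for every query budget $q$, on ReLU networks of size polynomial in $q$ and $k$.
2. With $b$ bits of coordination, the optimal Euclidean constant is $\sqrt2\cdot2^{-b/k}$ (Theorem 2). A shared seed and a constant number of label queries attain it. Interaction, gradients and further queries do not improve it.
3. On networks of size $s$, about $\log_2s$ shared bits give identical outputs. With slightly fewer bits, knowing the size bound gives no advantage (Corollary 1).

The main difficulty is that both methods query the same noiseless function. If that function is random, they can read common random bits from it and use them to agree. We use a fixed-point argument to build a network on which this is impossible.

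## 2 Related Work

This work connects the comparison of explanations and attacks with the theory of reproducible algorithms.

**Counterfactual explanations and adversarial examples.** The relation between the two is discussed in [5, 6] and quantified in [4]. We know of no earlier improvement of (1), nor of a lower bound that covers all search methods. Blanc et al. [7] prove query lower bounds for finding optimal counterfactuals, and Artelt et al. [8] prove inapproximability results. On our instances a nearly optimal counterfactual is easy to find, and only agreement is hard.

**Pseudo-determinism and replicability.** The closest lower bound is due to Goldwasser, Impagliazzo, Pitassi and Santhanam [9]. They show that returning a canonical 1 from an $N$-bit string with at least $N/2$ ones takes $\Omega(\sqrt N)$ queries. Their bound concerns exact agreement with high probability. Ours excludes approximate agreement, even with small constant probability, and identifies the optimal distance.

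Replicability with shared randomness was formalized in [10]. Its cost in random bits is studied in [11, 12] and approximate versions in [13], and topological lower bounds appear in [11, 14]. In those statistical settings the runs receive independent samples. Here their independence has to be forced.

**Techniques.** We borrow from Benjamini, Schramm and Wilson [15] the observation that two runs which read no common variable behave as if their inputs were independent. Our upper bounds use random thresholds as in [10, 16] and Newman's method for shortening a shared seed [17].

## 3 Preliminaries

**Notation.** We translate and rescale the latent space $\mathbb R^k$ so that the factual instance has code $0$ and the search radius is $1$. Let $f:\mathbb R^k\to\mathbb R$ be the classifier's score composed with the generator. A point is *valid* if it lies in $S_f=\{f>0\}$.

We state all results in latent space. Upper bounds transfer to feature space after multiplication by $Lr$. Lower bounds do so for the generator $z\mapsto\mathbf x+Lrz$.

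Fix $p\in[1,\infty]$ and write $\|\cdot\|=\|\cdot\|_p$. Let $B(y,t)$ be the closed ball, $B=B(0,1)$, and $\mu(E)=\operatorname{vol}(E\cap B)/\operatorname{vol}(B)$. The parameters $\varepsilon,\alpha\in(0,1)$ are fixed. Constants, and the meaning of "large $k$", depend only on $p,\varepsilon,\alpha$. For independent $\xi,\xi'$ with density proportional to $e^{-|t|^p}$, put

$$c_p=\left(\frac{\mathbb E|\xi-\xi'|^p}{\mathbb E|\xi|^p}\right)^{1/p}\quad(p<\infty),\qquad c_\infty=2.$$

Then $c_1=3/2$, $c_2=\sqrt2$, and $1\le c_p<2$ for finite $p$.

### 3.1 Search methods

**Sampling searches.** C-CHVAE and NAE sample at growing radii until the label changes. We call a method a *sampling search* if it draws points uniformly from adaptively chosen balls or shells around $0$ and returns one of them.

**General searches.** The lower bounds allow much more.

**Definition 1.** A *$(q,b)$-pair* consists of two measurable randomized procedures with independent coins: an explainer with output $X$ and an attacker with output $Y$. Each makes at most $q\ge1$ adaptive queries. A query at $z$ may return any information determined by $f$ on arbitrarily small neighborhoods of $z$, such as the score and gradient. Between queries the procedures exchange $b$ bits in total, and the bits already sent determine who speaks next. The pair *meets within $t$* if $X$ and $Y$ are valid and $\|X-Y\|\le t$.

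Independent runs have $b=0$. A shared $b$-bit seed is the special case in which one procedure sends $b$ random bits. Computation is unlimited.

### 3.2 Classifiers

A *network* is a ReLU network with three hidden layers. Its *size* is its number of nonzero weights and biases.

**Definition 2.** An *$\varepsilon$-shell network* is a network $f$ with

$$f(0)<0,\qquad S_f\subseteq\{1-\varepsilon\le\|z\|\le1\},\qquad\mu(S_f)\ge1-\varepsilon.$$

For such a network one uniform guess is valid with probability at least $1-\varepsilon$. Every valid point minimizes the common objective of C-CHVAE and NAE up to a factor $1/(1-\varepsilon)$.

## 4 Theoretical Analysis

We consider 1) sampling searches (Sec. 4.1), 2) arbitrary searches (Sec. 4.2), and 3) the effect of coordination (Sec. 4.3).

### 4.1 C-CHVAE and NAE

A standard concentration estimate already improves (1).

**Lemma 1** (Typical distance). *Let $Z,Z'$ be independent and uniform in $B$. For every $a>0$ there is $\gamma=\gamma(p,a)>0$ such that, for all $k\ge k_0(p,a)$,*

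$$\mathbb P\big(\big|\|Z-Z'\|-c_p\big|>a\big)\le e^{-\gamma k}.$$

*The same holds for the directions $Z/\|Z\|$ and $Z'/\|Z'\|$.*

**Proposition 1** (Distance between sampling searches). *Let two independent sampling searches draw at most $q$ points each and return $X,Y$, with norms $r_1,r_2$. There is a constant $\gamma>0$ such that, for large $k$ and every classifier, with probability at least $1-q^2e^{-\gamma k}$,*

$$\|X-Y\|\le(c_p+\varepsilon)\min(r_1,r_2)+|r_1-r_2|.$$

*For $p=2$, on the same event, $\|X-Y\|^2$ lies within a factor $1\pm\varepsilon$ of $r_1^2+r_2^2$.*

*Proof sketch.* Apply Lemma 1 to every pair of sampled directions. Appendix A.1 proves both statements. ∎

### 4.2 Arbitrary search methods

Our main tool reduces lower bounds for algorithms to statements about conditionally independent random points. A *body* is a set $E=\{z:\|A(z-m)\|\le1\}$ with $A$ invertible. Its *dilation* is $E^+=\{z:\|A(z-m)\|\le1+\eta\}$, where $\eta=\varepsilon/16$ throughout.

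**Lemma 2** (Decoupling). *Let $k$ be large, $t\in\mathbb R$ and $n\ge1$. Let $K$ be a compact convex subset of a Euclidean space and $T:B\to K$ a Borel map. To each $\kappa=(\kappa_w)_{w\in\{0,1\}^b}$ in $\mathcal K=K^{2^b}$ assign a Borel set $F(\kappa)\subseteq\mathbb R^k$. Assume the following.*

**(H1)** *Each $\kappa$ has a neighborhood $U$ in $\mathcal K$ and a family $\Phi$ of at most $n$ bodies such that $\mu(\bigcup_{E\in\Phi}E^+)\le\varepsilon/8$ and $\Phi$ covers $F(\kappa')$ for all $\kappa'\in U$.*

**(H2)** *Whenever $X,Y\in B$ are conditionally independent given $W\in\{0,1\}^b$, and $\kappa_w=\mathbb E[T(Y)\mid W=w]$ for all $w$ of positive probability,*

$$\mathbb P\big(X,Y\notin F(\kappa),\ \|X-Y\|\le t\big)\le\varepsilon/4.$$

*Then for every $(q,b)$-pair there is an $\varepsilon$-shell network of size $O(q^2(2^b+nk^3))$ on which the pair meets within $t$ with probability at most $\varepsilon$.*

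*Proof sketch.* Cut the space into thin slabs and define the network at random on each. It should be constant on slabs that are queried often. It should also reject $F(\kappa)$, where $\kappa$ describes the attacker's output. Both requirements depend on the pair's behavior on the network being built, and Brouwer's theorem satisfies them together. The two procedures then rarely read a common random variable, so (H2) applies. The full proof is in Appendix A.2. ∎

**Theorem 1** (The constant $c_p$ is optimal). *There is a constant $\beta>0$ such that the following holds for large $k$, every $q$, and every $b\le\beta k$. For every $(q,b)$-pair there is an $\varepsilon$-shell network of size $O(2^bq^2k^5)$ on which the pair meets within $c_p-\varepsilon$ with probability at most $\varepsilon$.*

*Proof sketch.* We forbid the points that are likely to be close to the attacker's output. We also forbid the few points that are close to an unusually large part of $B$. Both sets can be covered by $O(2^bk^2)$ balls of small total measure, so Lemma 2 applies. The full proof is in Appendix A.3. ∎

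So two methods either fail to flip the label or end up as far apart as two random guesses. For $p=\infty$, no choice of methods improves the constant in (1).

### 4.3 Coordinated search methods

For the Euclidean norm we determine what each bit of coordination is worth.

**Theorem 2** (Distance with $b$ shared bits). *Let $p=2$, let $k$ be large, and let $b\ge0$ be any integer.*

*(a) For every $q$ and every $(q,b)$-pair there is an $\varepsilon$-shell network of size $O(2^bq^2k^3)$ on which the pair meets within $\sqrt2\cdot2^{-b/k}-\varepsilon$ with probability at most $\varepsilon$.*

*(b) There is a procedure with a $b$-bit seed, private coins, $O(1)$ label queries and output in $B$ that has the following property. For every $f$ with $\mu(S_f)\ge\alpha$, two runs with the same random seed meet within $(1+\varepsilon)\sqrt2\cdot2^{-b/k}$ with probability at least $1-\varepsilon$.*

*Proof sketch.* For (a), we forbid one ellipsoid per transcript, centered at the attacker's conditional mean. It is a ball of radius almost $2^{-b/k}$, stretched along the directions of large conditional variance. For (b), the seed selects a common cell of radius about $2^{-b/k}$ that contains many valid points. The full proofs are in Appendices A.4 and A.5. ∎

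Halving the distance therefore costs one bit per latent dimension. The size of the hard network has to grow with both $2^b$ and $q$, as a standard derandomization shows.

**Proposition 2** (Exact agreement on small networks). *Consider the networks of size at most $s$ with $\mu(S_f)\ge\alpha$, where $s\ge k\ge2$. Some pair meets within $0$ on each of them, with probability at least $1-\varepsilon$, using $O(1)$ queries and $\log_2(s\log s)+O(1)$ shared bits. Another pair does so with $O(s\log s)$ queries and $b=0$.*

*Proof sketch.* A VC bound gives $O(s\log s)$ short lists of candidates, most of which contain a valid point for any given network. The full proof is in Appendix A.6. ∎

Let $\Delta(k,q,b,s)$ be the infimum of all $t$ such that some $(q,b)$-pair meets within $t$, with probability at least $2/3$, on every network of size at most $s$ with $f(0)<0$ and $\mu(S_f)\ge1/2$.

**Corollary 1** (Threshold at $\log_2s$ bits). *Let $k,q\to\infty$, with $b$ and $s\ge k$ varying arbitrarily.*

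*(i) If $2^bq^2k^5=o(s)$, then $\Delta=\sqrt2\cdot2^{-b/k}+o(1)$ for $p=2$. If also $b=o(k)$, then $\Delta=c_p+o(1)$ for every $p$.*

*(ii) If $s\log s=o(2^b)$, then eventually $\Delta=0$.*

*Proof.* In (i), for each fixed $\varepsilon<1/2$ the networks of Theorems 1 and 2(a) eventually have size at most $s$. This gives the lower bounds. The upper bounds follow from Theorem 2(b), and from Proposition 1 with three uniform samples per search. Part (ii) follows from Proposition 2. ∎

The change from (i) to (ii) takes place within $O(\log(qk)+\log\log s)$ bits of $\log_2s$.

## 5 Conclusion

We determined the best distance guarantee between a latent counterfactual search and a latent attack. It is $c_pLr$ without coordination, and in the Euclidean norm it is $\sqrt2\cdot2^{-b/k}Lr$ with $b$ shared bits. A common objective thus guarantees no more agreement than random sampling does, unless the methods coordinate or the classifier is restricted.

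The results are asymptotic in $k$ and do not address the latent dimensions 5 and 10 used in the experiments of [4]. The hard networks depend on the pair, as they must, and they oscillate rapidly in one coordinate. Our analysis leaves several questions. *Which regularity assumptions on trained models allow independent searches to agree? What is the full trade-off in $b$ for $p\ne2$? Where between $\sqrt s/\mathrm{poly}(k)$ and $s\log s$ queries does agreement without shared bits become possible?*

## Appendix Summary

Section A.1 treats sampling searches. Section A.2 proves the decoupling lemma, and Sections A.3 and A.4 derive the lower bounds from it. Sections A.5 and A.6 construct the coordinated searches.

## A Proofs for Section 4

### A.1 Proof of Lemma 1 and Proposition 1

The distance from $Z$ to $Z/\|Z\|$ exceeds $a\in(0,1)$ with probability $(1-a)^k$. Hence the two claims of Lemma 1 are equivalent.

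For $p=\infty$ the coordinates are independent, and $\mathbb P(\|Z-Z'\|\le2-a)=(1-a^2/4)^k$.

For $p<\infty$, the density of a vector $\boldsymbol\xi$ of $k$ independent copies of $\xi$ depends only on its norm. So $Z/\|Z\|$ has the law of $\boldsymbol\xi/\|\boldsymbol\xi\|$. The variables $|\xi|^p$ and $|\xi-\xi'|^p$ have finite moment generating functions near zero. Chernoff's bound, applied to the averages $\|\boldsymbol\xi\|^p/k$, $\|\boldsymbol\xi'\|^p/k$ and $\|\boldsymbol\xi-\boldsymbol\xi'\|^p/k$, proves the lemma.

For Proposition 1, the direction of a uniform point in a ball or shell is independent of its norm, and its law does not depend on the radii. Each search may therefore draw its $q$ directions in advance. Except with probability $q^2e^{-\gamma k}$, every direction $u$ of the first search and $v$ of the second satisfy $|\|u-v\|-c_p|\le\varepsilon/2$.

If $r_1\ge r_2$, the identity $r_1u-r_2v=r_2(u-v)+(r_1-r_2)u$ gives the first claim, and the other case is symmetric. For $p=2$ we have $|\langle u,v\rangle|\le\varepsilon$, and expanding the square gives the second claim. ∎

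### A.2 Proof of Lemma 2

All networks below reject $0$ and every point outside $B$. We may therefore replace outputs outside $B$ by $0$. Increasing $q$ by one, we also assume that each procedure queries its own output. Set

$$\tau=\frac{\varepsilon}{8\cdot2^bq},\qquad M=\Big\lceil\frac{4q}{\varepsilon\tau}\Big\rceil,\qquad G=\Big\lceil\frac{16q^2}{\varepsilon}\Big\rceil.$$

**Step 1: Testing a norm with ReLUs.** For $\delta\in(0,1]$ there is an affine combination $N_\delta$ of $O(k^2/\delta)$ ReLUs, each depending on one coordinate, such that

$$N_\delta(v)\le0\ \text{ if }\|v\|\le1,\qquad N_\delta(v)\ge1\ \text{ if }\|v\|\ge1+\delta.$$

For $p=\infty$, take $\delta^{-1}\sum_j(|v_j|-1)_+$.

For $p<\infty$, let $h=\delta/(4k)$. Let $\phi$ be the even piecewise linear function with $\phi(jh)=((j-1)_+h)^p$ for $0\le j\le\lceil2/h\rceil+1$, constant beyond the last knot. Then

$$\min\{2,(|x|-2h)_+^p\}\le\phi(x)\le|x|^p.$$

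If $\|v\|\ge1+\delta$, the vector with entries $(|v_j|-2h)_+$ has norm at least $1+\delta/2$. So $N_\delta(v)=\frac2\delta\big(\sum_j\phi(v_j)-1\big)$ works.

For a body $E$, put $\chi_E(z)=(1-N_\eta(A(z-m)))_+$. This is at least $1$ on $E$ and vanishes outside $E^+$. With $\delta=\varepsilon/(16k)$, put

$$\chi_0(z)=\big(N_\delta((1+\delta)z)\big)_++\chi_{(1-\varepsilon)B}(z).$$

Then $\chi_0(z)\ge1$ unless $1-\varepsilon<\|z\|<1$. For large $k$, we also have $\mu(\chi_0>0)\le k\delta+(1-\varepsilon/2)^k\le\varepsilon/8$.

**Step 2: A family of networks.** Partition $\mathbb R$ into intervals $I_1,\dots,I_M$ so that each *slab* $\{z:z_1\in I_i\}$ has measure $1/M$. Choose trapezoid functions $\psi_i:\mathbb R\to[0,1]$, each a combination of four ReLUs. We require that $\psi_i$ has compact support in the interior of $I_i$ and that $\mu(\psi_i(z_1)=1)\ge(1-\varepsilon/8)/M$.

Call a family of bodies as in (H1) a *filter*. Given *tags* $\ell_1,\dots,\ell_M\in\{0,\dots,G\}$ and filters $\Phi_1,\dots,\Phi_G$, define

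$$f(z)=-\frac12+\sum_{g=1}^G\Big(\sum_{i:\ell_i=g}\psi_i(z_1)-\chi_0(z)-\sum_{E\in\Phi_g}\chi_E(z)\Big)_+.$$

The first hidden layer holds the ReLUs of the trapezoids and norm tests. The second computes the $G$ nonnegative sums of trapezoids, the two terms of $\chi_0$, and each $\chi_E$. The third computes the $G$ outer terms. Each body needs $O(k^3)$ weights, as does $\chi_0$. The size is therefore $O(M+Gnk^3)=O(q^2(2^b+nk^3))$.

We have $f(0)=-1/2$, and the following hold for $z$ in slab $i$.

- **(N1)** Near $z$, the function $f$ equals $-1/2$ if $\ell_i=0$. Otherwise it is determined near $z$ by $i$ and $\Phi_{\ell_i}$.
- **(N2)** If $z$ is valid, then $\ell_i\ne0$, $1-\varepsilon<\|z\|<1$, and $z$ lies in no body of $\Phi_{\ell_i}$.

By (N1), a query in slab $i$ can be answered by *reading* the variable $\ell_i$ and then, if $\ell_i\ne0$, the variable $\Phi_{\ell_i}$.

**Step 3: Two experiments.** By (H1) and compactness, finitely many open sets $U_j$, with filters $\Phi^j$, cover $\mathcal K$. Let $(\pi_j)$ be a continuous partition of unity with $\pi_j=0$ outside $U_j$. Given $(\theta,\kappa)\in[0,1]^M\times\mathcal K$, draw all tags and filters independently as follows.

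- The tag $\ell_i$ is $0$ with probability $1-\theta_i$, and takes each other value with probability $\theta_i/G$.
- The filter $\Phi_g$ is $\Phi^j$ with probability $\pi_j(\kappa)$.

Every filter drawn covers $F(\kappa)$. By (N2), no point of $F(\kappa)$ is valid.

In the *shared experiment*, both procedures query one network drawn in this way. In the *separate experiment*, each queries its own independent draw, and validity refers to that draw. They communicate in both experiments.

Let $W$ be the transcript in the separate experiment. Let $\omega_1,\omega_2$ collect the coins and network of each procedure. The event $W=w$ says that each procedure, on receiving the other's bits in $w$, sends its own bits in $w$. It is therefore the intersection of an event about $\omega_1$ and an event about $\omega_2$. Hence, given $W$, the explainer's queries and output are independent of the attacker's.

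**Step 4: A fixed point.** In the separate experiment, let $Q_1,Q_2$ be the sets of slabs queried by the explainer and the attacker, and let $u_i=\mathbb P(i\in Q_1)$. Consider the map

$$\theta_i\mapsto\min\{1,(\theta_i+\tau-u_i)_+\},\qquad\kappa_w\mapsto\mathbb P(W\ne w)\,\kappa_w+\mathbb E[\mathbf 1_{W=w}T(Y)].$$

By convexity of $K$, it maps $[0,1]^M\times\mathcal K$ to itself. There are finitely many possible draws, and their probabilities are continuous in $(\theta,\kappa)$. So the map is continuous, and Brouwer's theorem gives a fixed point. We use this $(\theta,\kappa)$ from now on. It satisfies:

- **(F1)** If $\theta_i>0$, then $u_i\le\tau$.
- **(F2)** If $\theta_i<1$, then $u_i\ge\tau$. Since $\sum_iu_i\le q$, at most $q/\tau\le\varepsilon M/4$ slabs can receive the tag $0$.
- **(F3)** $\kappa_w=\mathbb E[T(Y)\mid W=w]$ whenever $\mathbb P(W=w)>0$.

By Step 3, (F3) and (H2), the pair meets within $t$ in the separate experiment with probability at most $\varepsilon/4$.

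**Step 5: Comparing the experiments.** Run the procedures in a fixed order compatible with their messages, and sample each variable when it is first read. A *collision* occurs when one procedure is about to read a variable that the other has read. In the separate experiment this refers to their respective copies of the variable. Tags with $\theta_i=0$ are constants and do not count.

Before the first collision, every newly read nonconstant variable is a fresh sample in both experiments. We can thus couple the two executions so that they are identical unless the separate experiment has a collision. Because outputs are queried, identical executions also agree on validity.

By conditional independence and (F1), a collision on a tag has probability at most

$$\sum_w\sum_{i:\theta_i>0}\mathbb P(W=w,\ i\in Q_1)\,\mathbb P(i\in Q_2\mid W=w)\le2^b\tau q=\frac\varepsilon8,$$

where $w$ ranges over transcripts of positive probability.

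A collision on a filter requires two of the tags read to have the same nonzero value. The separate experiment samples at most $2q$ tags. Given the past, each takes any specified nonzero value with probability at most $1/G$. Such a collision therefore has probability at most $\binom{2q}2/G\le\varepsilon/8$.

It follows that, in the shared experiment, the pair meets within $t$ with probability at most $\varepsilon/2$.

**Step 6: Fixing one network.** For a given draw, let $e_1$ be the probability that the pair meets within $t$ on it. Let

$$e_2=\sum_{i:\ell_i\ne0}\mu\Big(\{z_1\in I_i\}\cap\bigcup_{E\in\Phi_{\ell_i}}E^+\Big).$$

We have shown that $\mathbb Ee_1\le\varepsilon/2$. The filters are identically distributed and independent of the tags, so (H1) gives $\mathbb Ee_2\le\varepsilon/8$. By Markov's inequality, some draw of positive probability has $e_1\le\varepsilon$ and $e_2\le\varepsilon/2$.

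A point of $B$ in slab $i$ has $f=1/2$ unless $\ell_i=0$, or $\psi_i(z_1)<1$, or $\chi_0(z)>0$, or it is counted in $e_2$. These exceptions have total measure at most $\varepsilon/4+\varepsilon/8+\varepsilon/8+\varepsilon/2=\varepsilon$. Together with (N2), this shows that $f$ is an $\varepsilon$-shell network. ∎

### A.3 Proof of Theorem 1

Let $a=\varepsilon/8$ and $t=c_p-8a$. Dilating a ball of radius at most $2$ increases its radius by at most $a$.

Take an $a$-net $\mathcal N\subset B$ with $|\mathcal N|\le(3/a)^k$. Let $\bar z$ be the net point nearest to $z\in B$, with ties broken in a fixed order. Let $K$ be the set of probability vectors on $\mathcal N$, and let $T(y)$ be the point mass at $\bar y$. Put

$$n_1=\Big\lceil\frac8\varepsilon\ln(2|\mathcal N|)\Big\rceil,\qquad\nu=\frac\varepsilon{16\cdot2^bn_1},\qquad n_2=\Big\lceil\frac{\ln(4|\mathcal N|)}\nu\Big\rceil.$$

Then $n_1=O(k)$ and $n_2=O(2^bk^2)$.

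Call $y\in\mathcal N$ *central* if $\mu(B(y,c_p-4a))>\nu$. For $x\in\mathcal N$, let $\Gamma(x)$ be the set of non-central net points within $c_p-6a$ of $x$. Define

$$F(\kappa)=\{z\in B:\ \bar z\text{ is central, or }\kappa_w(\Gamma(\bar z))>\varepsilon/4\text{ for some }w\}.$$

**Verifying (H2).** If $Y\notin F(\kappa)$ and $\|X-Y\|\le t$, then $\bar Y\in\Gamma(\bar X)$. Given $W=w$ and $X$, the latter event has probability $\kappa_w(\Gamma(\bar X))$. This is at most $\varepsilon/4$ when $X\notin F(\kappa)$.

**Verifying (H1).** We first cover the points $z$ for which $\bar z$ is central. Draw $n_2$ independent uniform points of $B$. Except with probability $|\mathcal N|e^{-\nu n_2}\le1/4$, every central point is within $c_p-4a$ of one of them. The balls of radius $c_p-3a$ around the drawn points then cover all such $z$.

The dilations of these balls have radius at most $c_p-2a$. By Lemma 1, their expected total measure is at most $n_2e^{-\gamma k}$. Take $\beta=\gamma/2$. For $b\le\beta k$ and large $k$, this expectation is at most $\varepsilon/32$. By Markov's inequality, some choice of points gives the cover and has total dilated measure at most $\varepsilon/16$.

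Now fix $\kappa$. For each $w$, draw $n_1$ independent points from $\kappa_w$. Except with probability $|\mathcal N|e^{-\varepsilon n_1/8}\le1/2$, they hit every $\Gamma(x)$ with $\kappa_w(\Gamma(x))>\varepsilon/8$. Fix such points for each $w$, and place a ball of radius $c_p-5a$ around each non-central one. Each dilation has measure at most $\nu$, so the total is at most $2^bn_1\nu=\varepsilon/16$.

Suppose that $\|\kappa'_w-\kappa_w\|_1<\varepsilon/8$ for all $w$. If $\kappa'_w(\Gamma(\bar z))>\varepsilon/4$, then $\kappa_w(\Gamma(\bar z))>\varepsilon/8$. So $\Gamma(\bar z)$ contains a chosen point, whose ball contains $z$. The two families together therefore cover $F(\kappa')$.

Thus (H1) holds with $n=n_2+2^bn_1=O(2^bk^2)$, and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 2(a)

Put

$$t=\sqrt2\cdot2^{-b/k}-\varepsilon,\qquad\rho=(1-\varepsilon/4)\,2^{-b/k},\qquad\lambda=256/\varepsilon^5.$$

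Let $T(y)=(y,yy^\top)$, and let $K$ be the convex hull of the compact set $T(B)$. For $\kappa_w=(m_w,P_w)\in K$, the matrix $\Sigma_w=P_w-m_wm_w^\top$ is positive semidefinite with trace at most $1$. Define

$$H_w=(I+\lambda\Sigma_w)^{-1},\qquad E_w(R)=\{z:(z-m_w)^\top H_w(z-m_w)\le R^2\},\qquad F(\kappa)=\bigcup_wE_w(\rho).$$

**Verifying (H1).** The center $m_w$ and the positive definite matrix $H_w$ depend continuously on $\kappa$. So the $n=2^b$ bodies $E_w((1+\eta)\rho)$ cover $F(\kappa')$ for all $\kappa'$ near $\kappa$. Since $\det(I+\lambda\Sigma_w)\le e^{\lambda\operatorname{tr}\Sigma_w}\le e^\lambda$, their dilations have total measure at most

$$2^b\big((1+\eta)^2\rho\big)^ke^{\lambda/2}\le e^{\lambda/2-\varepsilon k/8}.$$

This is at most $\varepsilon/8$ for large $k$.

**Verifying (H2).** Let $D=(X-m_W)^\top H_W(Y-m_W)$. Given $W$ and $X$, the vector $Y$ has mean $m_W$ and covariance $\Sigma_W$. We have $\|X-m_W\|\le2$, and $\sigma/(1+\lambda\sigma)^2\le1/(4\lambda)$ for all $\sigma\ge0$. Hence

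$$\mathbb E[D^2\mid W,X]=(X-m_W)^\top H_W\Sigma_WH_W(X-m_W)\le1/\lambda.$$

It follows that $\mathbb P(|D|>\varepsilon^2/8)\le64/(\lambda\varepsilon^4)=\varepsilon/4$.

Suppose that $|D|\le\varepsilon^2/8$ and $X,Y\notin F(\kappa)$. Since $H_W\preceq I$,

$$\|X-Y\|^2\ge(X-Y)^\top H_W(X-Y)>2\rho^2-2D\ge2\rho^2-\varepsilon^2/4.$$

Therefore $\|X-Y\|>\sqrt2\rho-\varepsilon/2\ge t$. This proves (H2), and Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 2(b)

Let $\rho=(1+\varepsilon/3)2^{-b/k}$. It suffices to meet within $(1+\varepsilon/3)\sqrt2\rho$. If $\rho\ge1$, each run draws $\lceil\alpha^{-1}\ln(4/\varepsilon)\rceil$ uniform points of $B$ and returns a valid one if there is one. Proposition 1 then gives the claim. Assume from now on that $\rho<1$.

**Cells.** Rogers [18] proved that, for $k\ge9$ and $0<\rho<1$, the Euclidean unit ball can be covered by $J\le C_0k^{5/2}\rho^{-k}$ balls of radius $\rho$, where $C_0$ is absolute. Partition $B$ into Borel cells $V_1,\dots,V_J$, each contained in one such ball. By the choice of $\rho$, we have $J/2^b\to0$ as $k\to\infty$, uniformly in $b$.

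Call a cell *small* if $\mu(V_j)<\alpha/(4J)$. Put $d_j=0$ for small cells and $d_j=\mu(S_f\cap V_j)/\mu(V_j)$ otherwise. Let

$$m=\lceil(8/\alpha)\ln(8/\varepsilon)\rceil,\qquad\zeta=\alpha\varepsilon/(128m),$$

and let $\bar d_j$ be $d_j$ rounded down to a multiple of $\zeta$. Then $\sum_j\mu(V_j)\bar d_j\ge3\alpha/4-\zeta\ge5\alpha/8$. So the cells with $\bar d_j>\alpha/2$ have total measure at least $\alpha/8$.

**Seeds.** A *plan* consists of a list of $m$ cells and a threshold $\vartheta\in[\alpha/4,\alpha/2]$. It is *good* if some listed cell has $\bar d_j>\vartheta$ and every listed cell has $|\bar d_j-\vartheta|>2\zeta$.

Draw the cells independently with probabilities $\mu(V_j)$, and draw $\vartheta$ uniformly and independently. The resulting plan is bad with probability at most

$$e^{-\alpha m/8}+16m\zeta/\alpha\le\varepsilon/4.$$

Now draw $2^b$ independent plans. For a fixed $\bar d$, Hoeffding's inequality shows that more than a fraction $\varepsilon/2$ are bad with probability at most $\exp(-2^b\varepsilon^2/8)$. There are at most $(1+1/\zeta)^J$ vectors $\bar d$, and $J=o(2^b)$. So for large $k$ there is one table of $2^b$ plans in which at most a fraction $\varepsilon/2$ are bad, for every $f$ with $\mu(S_f)\ge\alpha$. The seed selects a plan from this table.

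**The procedure.** Using private samples, a run estimates $d_j$ to accuracy $\zeta$ for each listed cell, with estimate $0$ for small cells. It selects the first cell whose estimate exceeds $\vartheta$. It then draws $\lceil(4/\alpha)\ln(16/\varepsilon)\rceil$ fresh uniform points from that cell and returns the first valid one. If any step fails, it returns $0$.

With $O(1)$ queries, all estimates of both runs are accurate except with probability $\varepsilon/8$. If they are accurate and the plan is good, both runs select the first listed cell with $\bar d_j>\vartheta$. This cell is not small and has $d_j\ge\alpha/4$. Both runs then find valid points except with probability $\varepsilon/8$.

The selected cell fills at least a fraction $\alpha/(4J\rho^k)\ge\alpha/(4C_0k^{5/2})$ of a ball of radius $\rho$. By Lemma 1, two independent uniform points of the cell are more than $(1+\varepsilon/3)\sqrt2\rho$ apart with probability $O(k^5e^{-\gamma k})$. A union bound over the $O(1)$ pairs of fresh points makes this at most $\varepsilon/4$ for large $k$. The failure probabilities sum to at most $\varepsilon$. ∎

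### A.6 Proof of Proposition 2

After unused units are deleted, a network of size at most $s$ has at most $s$ hidden units. Since $s\ge k$, there are $s^{O(s)}$ wiring patterns. A ReLU architecture with $O(s)$ parameters and bounded depth has VC dimension $O(s\log s)$ [19]. Let $V=\Theta(s\log s)$ bound this dimension for all patterns.

Put $q=\lceil\alpha^{-1}\ln(2/\varepsilon)\rceil$ and consider the sets $(B\setminus S_f)^q\subseteq B^q$. By Sauer's lemma, they have at most $s^{O(s)}(eqm/V)^V$ traces on any $m\ge V$ tuples. Their VC dimension is therefore $O(s\log s)$. When $\mu(S_f)\ge\alpha$, such a set has product measure at most $\varepsilon/2$.

By the uniform convergence theorem [20], a class of VC dimension at most $V'$ admits a sample of any size above $C(\varepsilon)V'$ whose empirical measure is within $\varepsilon/2$ of the true measure on every set of the class. So for $2^b\ge Cs\log s$ there is a table of $2^b$ tuples such that, for each network considered, at most a fraction $\varepsilon$ of the tuples contain no valid point.

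Both procedures return the first valid point of the tuple selected by the seed. Without a seed, both scan a table of size $O(s\log s)$ and return its first valid point. ∎
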